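# Nearly Tight Lower Bounds for the Stochastic DC Algorithm and EM on Small Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal DC algorithm (SPD) of Nitanda and Suzuki, which includes EM and Monte Carlo EM, reaches $\|\nabla f\|^2\le\epsilon$ in $O(1/\epsilon)$ outer iterations. We show that this exponent cannot be improved on its motivating application. For every small $\epsilon$ we construct a restricted Boltzmann machine with one hidden unit and $\mathrm{polylog}(1/\epsilon)$ visible units, together with training data, on which SPD needs $1/(\epsilon\,\mathrm{polylog}(1/\epsilon))$ iterations. The bound holds for all proximal metrics and all starting points in an explicit ball, provided that the sub-problem error and the mean square gradient error are $O(\epsilon)$, as in the upper bound. It extends to deep Boltzmann machines of any fixed depth. With one hidden unit, it also holds from small random weights of a suitable scale, for EM and for the usual scalar metrics in $\pm1$ coordinates. Thus, on worst-case data, randomly initialized EM for a mixture of two product distributions on $D$ bits can need $\exp(\Omega(D^{1/10}))$ iterations to come within inverse polynomial distance of a stationary point.

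## 1 Introduction

Many learning problems are *difference of convex functions* (DC) programs,

$$\min_{x\in\mathbb R^d} f(x)=g(x)-h(x),\qquad g,h\text{ convex}. \tag{1}$$

A DC algorithm [2] linearizes $h$ and solves the remaining convex problem. Nitanda and Suzuki [1] introduced a stochastic proximal version, SPD, in order to train Boltzmann machines. They proved that $O(L_g(f(x_1)-\inf f)/\epsilon)$ outer iterations give $\mathbb E\|\nabla f\|^2\le\epsilon$, where $L_g$ is the smoothness constant of $g$. They also proposed a curvature-dependent proximal metric to speed up training.

One might expect a better rate on Boltzmann machines, because their likelihoods are analytic. On a fixed instance, bounded iterates of the exact proximal method have finite length [3], so $o(\epsilon^{-1/2})$ iterations suffice. The known worst-case functions for DC algorithms instead consist of a huge number of polynomial pieces. Could a good metric give $\mathrm{poly}(d)\,\epsilon^{-0.99}$ iterations on machines with $d$ parameters?

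In this paper, we show that it cannot, even with a single hidden unit. We choose training data for which the likelihood has a valley of exponential length inside a set of diameter at most one. All weights and biases are trained, and the convex part is uniformly strongly convex along the valley. Table 1 lists the results. The lower bounds apply to every iterate, so they do not depend on the output rule.

**Table 1:** Outer iterations on machines of size $\mathrm{polylog}(1/\epsilon)$. The SPD rows assume errors $\delta,\sigma_h^2=O(\epsilon)$. Tildes hide powers of $\log(1/\epsilon)$.

| Method | Start | Machine | Iterations |
|---|---|---|---|
| SPD as tuned in [1] | bounded | any | $\tilde O(1/\epsilon)$ [1] |
| SPD, any metrics | in a ball | one hidden unit, or deep | $\tilde\Omega(1/\epsilon)$ |
| SPD, metric $\mu I$ with $0\le\mu\le d^2$ | small random | one hidden unit | $\tilde\Omega(1/\epsilon)$ |
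| Any polygonal descent path | in a ball | one hidden unit, or deep | $\tilde\Omega(1/\sqrt\epsilon)$ |

### Related Works

Abbaszadehpeivasti, de Klerk and Zamani [4] showed that the rate of the deterministic DC algorithm is exact, and Gratton and Toint [5] gave a simpler example. Both examples are univariate and piecewise quadratic, with a new piece for each iteration. The oracle lower bound of Carmon et al. [6] covers all algorithms, but needs dimension polynomial in $1/\epsilon$. These results do not concern likelihoods.

EM converges globally for a balanced mixture of two Gaussians when the data come from the model [7, 8, 9]. Known obstacles for EM include bad local maxima [10], singular solutions [11], and slow escape from saddle points at large separation [12]. Zhang et al. [13] compare EM with gradient descent on mixtures of two product distributions. Vattani [14] proved an exponential lower bound for $k$-means with a growing number of clusters. We know of no earlier lower bound matching [1] on Boltzmann machines.

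Our valley is a trigonometric relative of Nesterov's Chebyshev–Rosenbrock function [15]. Jarre [16] showed that polygonal descent paths for that function need exponentially many segments, and Theorem 3 follows his idea. Our contribution is to realize such a valley in a likelihood with all parameters free, to obtain the sharp exponent for inexact DC steps, and to handle random initialization.

## 2 DC Algorithms for Boltzmann Machines

We use units with values $\pm1$. A restricted Boltzmann machine (RBM) with visible units $v\in\{\pm1\}^D$ and one hidden unit $s$ has parameters $x=(w,b,b_0)\in\mathbb R^d$, where $d=2D+1$. It is a mixture of two product distributions. Its average negative log-likelihood has the form (1), with

$$g(x)=\log\sum_{v,s}e^{s\langle w,v\rangle+\langle b,v\rangle+b_0s},\qquad h(x)=\mathbb E_{\rm data}\big[\langle b,v\rangle+\log 2\cosh(b_0+\langle w,v\rangle)\big].$$

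In any Boltzmann machine, the derivatives of $g$ and $h$ are cumulants, or averages of cumulants, of a vector in $\{\pm1\}^d$. Hence their gradients have norm at most $\sqrt d$, and their Hessians lie between $0$ and $dI$ and are $2d^{3/2}$-Lipschitz. Also $f\ge0$.

At $x_k$, SPD takes a metric $H_k\succeq0$ and an estimate $\nabla h(x_k)+e_k$. The next iterate approximately minimizes

$$\phi_k(x)=g(x)+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle-h(x_k)-\langle\nabla h(x_k)+e_k,x-x_k\rangle.$$

Put $\delta_k=\phi_k(x_{k+1})-\inf\phi_k$. The choice $H_k=0$ gives Monte Carlo EM, and gives EM when the errors vanish.

**Assumption 1.** *For every $k$, $\mathbb E\delta_k\le\delta$ and $\mathbb E\|e_k\|^2\le\sigma_h^2$.*

The errors may be biased, the metrics may be adaptive, and the inner solver is arbitrary. The upper bound of [1] uses $H_k=\Theta(L_g)I$, $\delta=O(\epsilon/L_g)$ and $\sigma_h^2=O(\epsilon)$.

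**Definition 1.** *A point is $\epsilon$-stationary if $\|\nabla f\|^2\le\epsilon$ there. The size of an instance is the number of parameters plus the number of distinct data points.*

## 3 A Machine with a Long Valley

Let $n$ be a large integer and set

$$B=2001,\qquad J=n^2,\qquad q=2n^5,\qquad \kappa=n^{-p},\qquad \sigma_0=n^{-p'}.$$

The constants $p\ge2$, $p'$ and $p''$ are chosen sufficiently large, in this order. Given $\epsilon$, we take the largest $n$ with $B^{-2n}n^{-p''}\ge\epsilon$. Thus $\ell:=\log(1/\epsilon)=\Theta(n)$. We write $c,C$ for positive constants and $\mathrm{poly}$ for a suitable fixed power of $n$. The results are asymptotic, and no constant has been optimized.

### 3.1 The Valley

The curve $\alpha\mapsto(e^{i\alpha},e^{iB\alpha},\dots,e^{iB^{n-1}\alpha})$ is exponentially long. We make it the floor of a valley and tilt it slightly. The only building blocks that the data provide are positive combinations of ridge functions of $F=\log\cosh$.

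For a standard normal $\xi$, let $A_k(r)=\mathbb EF^{(k)}(r\xi)$. Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^2\cong\mathbb C$, with the real inner product. Define

$$\begin{aligned}
\Phi_0(z)&=\mathbb EF(\langle\zeta,z\rangle)/A_2(1),\\
\Phi_1(z,z')&=\mathbb E\big[|\zeta'+\zeta^B|^2F(\langle\zeta,z\rangle+\langle\zeta',z'\rangle)\big],\\
\Phi_2(z)&=\mathbb E\big[2(\operatorname{Re}\zeta)^2F(\langle\zeta,z\rangle)\big].
\end{aligned}$$

For $y=(z_1,\dots,z_n)\in\mathbb C^n\cong\mathbb R^{2n}$, put

$$G(y)=\sum_{j=1}^n\Big(\frac{|z_j|^2}2-\Phi_0(z_j)\Big)-\kappa\sum_{j=1}^{n-1}\Phi_1(z_j,z_{j+1})-\frac\kappa n\Phi_2(z_1).$$

Write $z_j=r_je^{i\theta_j}$, $\psi_j=\theta_{j+1}-B\theta_j$ and $\mathcal Y=\{y:\max_jr_j\le2\}$. The three parts of $G$ fix the radii, lock the phases and supply the tilt.

**Proposition 1.** *The functions $A_2$ and $A_{B+1}$ are positive, and the following hold.*

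1. *The gradient of $|z|^2/2-\Phi_0(z)$ is $-m(|z|)z$, where $m(r)=A_2(r)/A_2(1)-1$. For $r>0$, $m'(r)<0$ and $(r+rm(r))'>0$.*
2. *Up to terms depending only on the radii,*
$$\Phi_1(z_j,z_{j+1})=2A_{B+1}\Big(\sqrt{r_j^2+r_{j+1}^2}\Big)r_j^Br_{j+1}\cos\psi_j,\qquad \Phi_2(z_1)=A_2(r_1)\operatorname{Re}z_1^2.$$
3. *On $\mathcal Y$, $\|\nabla G(y)\|\ge c(\kappa/n)B^{-n}|\operatorname{Im}z_1^2|$.*

The slope along the floor is exponentially small, so the likelihood must reproduce $G$ with exponential accuracy.

**Proposition 2.** *There is a nonnegative measure $\nu$ on $\{t\in\mathbb Z^{2n}:\|t\|_\infty\le J^2\}$, with at most $\mathrm{poly}$ atoms and total mass $|\nu|=O(n)$, such that*

$$\tilde G(y)=q^2J^2\sum_{i=1}^{2n}F\Big(\frac{y_i}{qJ}\Big)-\sum_t\nu(t)F\Big(\frac{\langle t,y\rangle}J\Big)$$

*satisfies $|\tilde G-G|+\|\nabla\tilde G-\nabla G\|\le e^{-cn^2}$ on $\mathcal Y$.*

### 3.2 The Training Data

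The visible units form an *anchor block* of 16 units and $2n$ further blocks of $qJ^2$ units each. Hence $D=4n^{10}+16$. The *profile* of $v$ is its vector of block sums, with the anchor first.

Let $\rho=|\nu|/q=O(n^{-4})$. Choose the profile $(0,qt)$ with probability $\nu(t)/q$, and the profile $(8,0)$ with probability $1-\rho$. Multiply it by a fair sign, and draw $v$ uniformly among the vectors with that profile.

Let $x(a,y)$ have zero biases, weight $a$ on each anchor unit, and weight $y_i/(qJ)$ on each unit of block $i$. These points form a subspace $S$, with $\|x(a,y)\|^2=16a^2+\|y\|^2/q$. Substitution gives

$$f(x(a,y))=\mathrm{const}+U(a)+\tilde G(y)/q,\qquad U(a)=16F(a)-(1-\rho)F(8a). \tag{2}$$

Once $a$ is large, the anchor block nearly determines the hidden unit on most of the data. This stabilizes all directions normal to $S$.

**Proposition 3.** *At $x(a,y)$ with $|a|\le0.6$ and $y\in\mathcal Y$, the following hold.*

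1. *$\nabla g$ and $\nabla h$ lie in $S$, and both Hessians map $S^\perp$ into itself.*
2. *$\nabla^2g\succeq I/15$. If $|a|\le0.005$, then $\nabla^2g\succeq0.95I$.*
3. *On $S^\perp$, $\nabla^2h\preceq1.1I$. If $|a|\ge0.5$, then $\nabla^2h\preceq0.002I$ on $S^\perp$.*

In particular, for $a\in[0.5,0.6]$, $y\in\mathcal Y$ and $\lambda=1/16$,

$$\nabla f\text{ is tangent to }S,\qquad\nabla^2g\succeq\lambda I,\qquad\nabla^2f\succeq\lambda I\text{ on }S^\perp. \tag{3}$$

On $S$, the value, gradient and Hessian of $h$ depend only on the law of the profile and on the first two moments of $v$ given the profile. By Carathéodory's theorem, we can keep these moments while using at most $D^2$ vectors per profile. We do so.

Finally, we round the probabilities to multiples of $1/N$, where $N=\lfloor1/\epsilon\rfloor$. The result is a data set of $N$ points, of which $\ell^{O(1)}$ are distinct. The propositions refer to the law before rounding, and the theorems refer to this data set.

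## 4 Analysis

This section states the lower bounds. The proofs are in the supplement. Call a point *safe* if $\|\nabla f\|\ge B^{-n}/\mathrm{poly}$ at all points within distance $1/\mathrm{poly}$ of it, with powers that do not depend on $p''$.

**Proposition 4.** *There are a compact set $\mathcal T$ of diameter at most one, a ball $\mathcal B\subset\mathcal T$ of radius at least $1/\mathrm{poly}$ centered in $[-1,1]^d$, and $\gamma\in[1/\mathrm{poly},1]$ with these properties.*

1. *$\nabla^2g\succeq(\lambda/2)I$ on $\mathcal T$.*
2. *$f\ge\max_{\mathcal B}f+3\gamma$ on $\partial\mathcal T$.*
3. *A path in $\mathcal T$ that starts in $\mathcal B$ and has length at most $B^{n-1}/(20\sqrt q)$ consists of safe points.*

Below, $C_0$ is a sufficiently large absolute constant and $\epsilon$ is sufficiently small. Let $\mathsf A_M$ be the event that one of $x_1,\dots,x_M$ lies within distance $\ell^{-C_0}$ of an $\epsilon$-stationary point.

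### 4.1 General Metrics

**Theorem 1.** *The instance of Section 3 has one hidden unit and size at most $\ell^{C_0}$. Every run of SPD that starts in $\mathcal B$ and satisfies Assumption 1, with any metrics $H_k\succeq0$, obeys*

$$\Pr(\mathsf A_M)\le\ell^{C_0}M(\epsilon+\delta+\sigma_h^2)\qquad\text{for all }M\ge1.$$

The reason is that the squared lengths of DC steps have a bounded sum. In $M$ steps the method travels about $\sqrt M$, whereas the valley has length about $\epsilon^{-1/2}$.

**Corollary 1.** *In Theorem 1, suppose $\delta+\sigma_h^2=O(\epsilon)$. Then reaching an $\epsilon$-stationary point with probability $1/2$ takes $\Omega(\epsilon^{-1}\ell^{-C_0})$ outer iterations.*

Here $L_g$ and $f(x_1)$ are $\ell^{O(1)}$, so this matches [1] up to a power of $\ell$.

The $\{0,1\}$ coding used in [1] differs from ours by a linear change of parameters and by a linear term common to $g$ and $h$. This preserves the class of SPD runs and changes norms by at most $\mathrm{poly}$, which the choices of $p''$ and $C_0$ absorb. The bound therefore holds in either coding.

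### 4.2 Random Initialization

**Theorem 2.** *On the same instance, start from zero biases and independent $N(0,\sigma_0^2)$ weights, where $\sigma_0=\ell^{-\Theta(1)}$ is as in Section 3. Suppose that Assumption 1 holds and that $H_k=\mu I$ in the $\pm1$ coordinates, with $0\le\mu\le d^2$. Then*

$$\Pr(\mathsf A_M)\le0.01+\ell^{C_0}M(\epsilon+\delta+\sigma_h^2)\qquad\text{for all }M\ge1.$$

The range of $\mu$ includes EM and the choices $\Theta(L_g)$ and $\Theta(L_h)$ analyzed in [1], where $L_h$ is the smoothness constant of $h$.

**Corollary 2.** *For infinitely many $D$, there are weighted data on $D^{O(1)}$ points of $\{\pm1\}^D$, described by $D^{O(1)}$ bits, with the following property. With probability at least $0.98$, exact EM for a mixture of two product distributions, initialized as in Theorem 2, stays at distance at least $D^{-O(1)}$ from all stationary points for $\exp(\Omega(D^{1/10}))$ iterations.*

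### 4.3 Longer Steps

One may extend a DC step by a line search, or replace it by another descent step. As long as the steps do not pass over barriers, this can save at most a square root.

**Theorem 3.** *On the same instance, consider a polygonal path from $x_1\in\mathcal B$ to an $\epsilon$-stationary point. If $f\le f(x_1)+\ell^{-C_0}$ along the whole path, then it has at least $\epsilon^{-1/2}\ell^{-C_0}$ segments.*

Theorem 1 itself cannot hold for all methods. Regularized methods using exact derivatives up to order $k$ need $O(\epsilon^{-(k+1)/(2k)})$ iterations when the $k$th derivative is Lipschitz [17]. For fixed $k$, that Lipschitz constant is polynomial in $d$ on Boltzmann machines.

### 4.4 Total Complexity

In the general case of [1], each sub-problem receives $\Theta(1/(\mu\delta))=\Theta(1/\epsilon)$ stochastic gradient steps. With this budget, Corollary 1 shows that the total $O(L_g/\epsilon^2)$ is also attained up to a power of $\ell$. We do not claim this total for other inner budgets.

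## 5 Deep Boltzmann Machines

A deep Boltzmann machine (DBM) [18] has a bias for every unit and a weight for every pair of units in adjacent layers. We place our RBM beside a tree whose hidden units are nearly determined by its leaves. The weights joining the two parts are trained too, so we must show that they open no exit from the valley.

**Theorem 4.** *For every fixed $H\ge1$ and all sufficiently small $\epsilon$, there are a DBM with $H$ hidden layers, a data set and a ball $\mathcal B$ for which the bounds of Theorems 1 and 3 hold. The instance has size at most $\ell^{C_0}$, and $\mathcal B$ has radius at least $\ell^{-C_0}$ and center in $[-1,1]^d$. Here $C_0$ depends on $H$.*

## 6 Conclusion

At the error levels used in [1], the outer iteration bound of SPD is sharp up to logarithmic factors on Boltzmann machines with one hidden unit. No choice of metric improves its exponent, and for scalar metrics the slow behavior also arises from small random weights. Our data are adversarial and the valley is tuned precisely. The results do not address data drawn from the model, or the faster rates of [1] under the Polyak–Łojasiewicz condition.

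## References

[1] A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.

[2] T. Pham Dinh and E. B. Souad. Algorithms for solving a class of nonconvex optimization problems. Methods of subgradients. *Fermat Days 85*, 1986.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

[4] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *Journal of Optimization Theory and Applications*, 202, 2024.

[5] S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

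[7] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. arXiv:1608.07630, 2016.

[8] C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. arXiv:1609.00368, 2016.

[9] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935, 2019.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978, 2016.

[11] R. Dwivedi, N. Ho, K. Khamaru, M. I. Jordan, M. J. Wainwright, and B. Yu. Singularity, misspecification, and the convergence rate of EM. arXiv:1810.00828, 2018.

[12] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[13] G. Zhang, P. Poupart, and G. Trimponias. Comparing EM with GD in mixture models of two components. arXiv:1907.03783, 2019.

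[14] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

[15] M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 75, 2012.

[16] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28, 2013.

[17] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163, 2017.

[18] R. Salakhutdinov and G. E. Hinton. Deep Boltzmann machines. *AISTATS*, 2009.

# Supplement

## A Proofs for Section 3

### Proof of Proposition 1

We have

$$F''(u)=\operatorname{sech}^2u=\int_{\mathbb R}\cos(tu)\frac{t}{2\sinh(\pi t/2)}\,dt.$$

For $k\equiv2\pmod4$, it follows that

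$$A_k(r)=\int_{\mathbb R}t^{k-2}e^{-r^2t^2/2}\frac t{2\sinh(\pi t/2)}\,dt>0.$$

This covers $k=2$ and $k=B+1$, and shows that $A_2'(r)<0$ for $r>0$. Gaussian integration by parts gives $\frac d{dr}\mathbb EF(r\xi)=\mathbb E[\xi\tanh(r\xi)]=rA_2(r)$. The derivative of this function is $\mathbb E[\xi^2\operatorname{sech}^2(r\xi)]>0$. This proves part 1.

Let $\varphi$ be the standard Gaussian density, and let $Q$ be a homogeneous harmonic polynomial of degree $k$. The classical Hecke identity states that $Q(-\partial)\varphi=Q\varphi$. Integrating by parts,

$$\int Q(t)F(\langle t,y\rangle)\varphi(t)\,dt=Q(y)A_k(\|y\|).$$

Now

$$|\zeta'+\zeta^B|^2=|\zeta'|^2+|\zeta|^{2B}+2\operatorname{Re}(\zeta'\bar\zeta^B),\qquad2(\operatorname{Re}\zeta)^2=|\zeta|^2+\operatorname{Re}\zeta^2.$$

In each expression the last term is harmonic, and the others are invariant under rotations of each variable. This proves part 2.

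Under $z_j\mapsto e^{iB^{j-1}\alpha}z_j$, only the tilt changes. The derivative of $G$ at $\alpha=0$ is $(2\kappa/n)A_2(r_1)\operatorname{Im}z_1^2$. On $\mathcal Y$ the velocity has norm at most $B^n$, which proves part 3. ∎

### Proof of Proposition 2

*Discretization.* Each of $\Phi_0,\Phi_1,\Phi_2$ has the form $\int_{\mathbb R^k}P(t)\varphi(t)F(\langle t,y\rangle)\,dt$. Here $k\in\{2,4\}$, $P\ge0$ is a fixed polynomial, and the relevant arguments satisfy $\|y\|\le3$.

The integrand of the gradient, $tP(t)\varphi(t)\tanh\langle t,y\rangle$, is holomorphic for $\|\operatorname{Im}t\|\le1/4$. In that region $|\operatorname{Im}\langle t,y\rangle|<\pi/4$, so $|\tanh\langle t,y\rangle|\le1$. Shifting the contour bounds its Fourier transform at frequency $\xi$ by $Ce^{-\|\xi\|/4}$.

By Poisson summation, the Riemann sum over $J^{-1}\mathbb Z^k$ differs from the integral by $O(e^{-cJ})$. Removing the nodes with $\|t\|_\infty>J$ costs $O(e^{-cJ^2})$. Multiply the nodes by $J$ and add the measures for all terms of $G$. We obtain $\nu_0\ge0$, of mass $O(n)$ and with at most $\mathrm{poly}$ atoms, such that

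$$\tfrac12\|y\|^2-\sum_t\nu_0(t)F(\langle t,y\rangle/J)$$

has gradient within $e^{-cn^2}$ of $\nabla G$ on $\mathcal Y$. Let $k_0=\lfloor J/4\rfloor$, and let $\mathbf e_i$ be the coordinate vectors. The terms $\Phi_0$ ensure that $\nu_0(k\mathbf e_i)\ge cJ^{-2}$ for $1\le k\le k_0$.

*Correction of the quadratic term.* Let $P$ be an even polynomial of degree at most $2k_0$ with $P(0)=0$. Lagrange interpolation gives

$$P(u)=\sum_{k=1}^{k_0}P(k)\,c_k\frac{u^2}{k^2}\prod_{j\ne k}\Big(1-\frac{u^2}{j^2}\Big),\qquad c_k=\prod_{j\ne k}\frac{j^2}{j^2-k^2},$$

where $j$ ranges over $1,\dots,k_0$. Here $|c_k|=2(k_0!)^2/((k_0-k)!(k_0+k)!)\le2$. Therefore

$$q^2P(1/q)-\tfrac12P''(0)=\sum_k\alpha_kP(k),\qquad\alpha_k=\frac{c_k}{k^2}\Big[\prod_{j\ne k}\Big(1-\frac1{q^2j^2}\Big)-1\Big],$$

and $|\alpha_k|\le4/(qk)^2$. Applying this identity to monomials shows that

$$E(u)=q^2F(u/q)-\tfrac12u^2-\sum_k\alpha_kF(ku)$$

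vanishes to order greater than $2k_0$ at zero. It is holomorphic and bounded by a constant on $|u|\le1/k_0$. The Schwarz lemma and Cauchy's estimate give $|E'(u)|\le Ck_0(3/4)^{2k_0}$ for $|u|\le1/(2k_0)$. This range contains $y_i/J$ for $y\in\mathcal Y$.

Obtain $\nu$ by adding $J^2\alpha_k$ to $\nu_0(k\mathbf e_i)$ for all $i$ and $1\le k\le k_0$. Since $|J^2\alpha_k|\le n^{-6}=o(J^{-2})$, the measure stays nonnegative. Moreover,

$$q^2J^2F\Big(\frac{y_i}{qJ}\Big)-J^2\sum_k\alpha_kF\Big(\frac{ky_i}J\Big)=\frac{y_i^2}2+J^2E(y_i/J).$$

This proves the gradient estimate. The estimate for values follows from $G(0)=\tilde G(0)=0$. ∎

### Proof of Proposition 3

We may work before the Carathéodory reduction, which preserves the derivatives in question. Then $g$ and $h$ are invariant under permutations within blocks and under $(w,b,b_0)\mapsto(w,-b,-b_0)$. These orthogonal maps have common fixed space $S$. At a point of $S$ they fix the gradients and commute with the Hessians. This proves part 1.

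At zero biases, the model makes $s$ uniform and the products $sv_i$ independent of $s$ and of each other, with means $\eta_i=\tanh w_i$. For a direction $u=(u_w,u_b,u_0)$,

$$\nabla^2g[u,u]=\sum_i(1-\eta_i^2)(u_{w,i}^2+u_{b,i}^2)+(u_0+\langle\eta,u_b\rangle)^2\ge\frac{1-\|\eta\|_\infty^2}{(1+\|\eta\|)^2}\|u\|^2.$$

We have $\|\eta\|_\infty\le|\tanh a|+o(1)$ and $\|\eta\|\le4|\tanh a|+o(1)$. The coefficient exceeds $0.07$ for $|a|\le0.6$ and $0.96$ for $|a|\le0.005$. This proves part 2.

If $u\in S^\perp$, then $u_w$ sums to zero on each block. Given the profile, the blocks are independent and each is exchangeable. In a block of $K\ge16$ units, $\mathbb Ev_iv_j\ge-1/(K-1)$ for $i\ne j$. Thus $\langle u_w,v\rangle$ has conditional mean zero and conditional second moment at most $\frac{16}{15}\|u_w\|^2$. Consequently

$$\nabla^2h[u,u]=\mathbb E\big[\operatorname{sech}^2\langle w,v\rangle\,(u_0+\langle u_w,v\rangle)^2\big]\le\tfrac{16}{15}\big(\rho+\operatorname{sech}^2(8a)\big)\|u\|^2.$$

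Since $\operatorname{sech}^24<0.0014$, part 3 follows. ∎

## B Proof of Proposition 4

This proof uses only (2), (3), Propositions 1 and 2, and the general derivative bounds. It allows any $\lambda\in[1/\mathrm{poly},1]$.

*The anchor.* Write $U'=-16W$, where

$$W(a)=\tfrac12(1-\rho)\tanh(8a)-\tanh a.$$

The ratio $\tanh(8a)/\tanh a$ decreases on $a>0$. Hence $W$ has a unique positive zero $a_*$, and evaluation gives $a_*\in(0.53,0.55)$. Also $W(a)\ge ca$ on $[0,0.53]$, and $W\le-c$ on $[0.56,0.6]$.

*Normal directions.* Let $R=\lambda/(16d^{3/2})$. Consider $x=x(a,y)+u$ with $a\in[0.5,0.6]$, $y\in\mathcal Y$, $u\in S^\perp$ and $\|u\|\le2R$. The Hessian bounds in (3) hold with $\lambda/2$ between $x-u$ and $x$. Hence

$$f(x)\ge f(x-u)+\tfrac\lambda4\|u\|^2,\qquad\|\nabla f(x)\|\ge\tfrac\lambda2\|u\|.$$

Smoothness now gives $\|\nabla f(x-u)\|\le(1+2d/\lambda)\|\nabla f(x)\|$. By (2), the left side is at least $\|\nabla\tilde G(y)\|/\sqrt q$. Propositions 1 and 2 yield

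$$\|\nabla f(x)\|\ge B^{-n}|\operatorname{Im}z_1^2|/\mathrm{poly}-e^{-cn^2}.$$

In particular, $x$ is safe whenever

$$a\in[0.52,0.58],\quad\max_jr_j\le\tfrac32,\quad\|u\|\le R,\quad|\operatorname{Im}z_1^2|\ge1/\mathrm{poly}. \tag{4}$$

*The barrier.* Define

$$\mathcal T=\big\{x(a,y)+u:\ a\in[0.52,0.58],\ |r_j-1|\le\tfrac12,\ \cos\psi_j\ge0,\ u\in S^\perp,\ \|u\|\le R\big\},$$

with the conditions imposed for all $j$. Its diameter is at most one, and part 1 holds. Let $x^\circ=x(a_*,y^\circ)$, where $z_j^\circ=e^{iB^{j-1}\pi/4}$, and let $\beta=2A_{B+1}(\sqrt2)$. On $\mathcal T$, Proposition 1 gives

$$G(y)-G(y^\circ)\ge\sum_j\big[2c(r_j-1)^2-C\kappa|r_j-1|\big]+\kappa\beta\sum_j(1-\cos\psi_j)-C\kappa/n.$$

Completing squares and using $n\kappa^2\le\kappa/n$, we obtain

$$f(x)-f(x^\circ)\ge U(a)-U(a_*)+\frac\lambda4\|u\|^2+\frac cq\sum_j(r_j-1)^2+\frac{\kappa\beta}q\sum_j(1-\cos\psi_j)-\frac{C\kappa}{nq}.$$

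Choose $p$ so large that $\kappa=o(\lambda R^2)$. On $\partial\mathcal T$ one defining inequality is tight, so one of the four nonnegative contributions is at least $\kappa\beta/q$. Thus $f\ge f(x^\circ)+4\gamma$ there, where $\gamma=\kappa\beta/(8q)$.

Let $\mathcal B$ have center $x^\circ$ and radius $\gamma/(2\sqrt d)$. Since $f$ is $2\sqrt d$-Lipschitz, $f\le f(x^\circ)+\gamma$ on $\mathcal B$. Hence $\mathcal B\subset\mathcal T$, and part 2 holds.

*The length.* Lift the phases continuously along a path. They satisfy

$$\theta_1=B^{1-n}\theta_n-\sum_{j=1}^{n-1}B^{-j}\psi_j. \tag{5}$$

Inside $\mathcal T$, each $\psi_j$ changes by at most $\pi$, and $\theta_n$ changes by at most $2\sqrt q$ times the length of the path. For a path as in part 3, $\theta_1$ starts at $\pi/4+o(1)$ and changes by at most $0.1+\pi/2000$. Therefore $|\operatorname{Im}z_1^2|\ge0.2$ throughout, and (4) applies. ∎

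## C Proofs of Theorems 1 and 3

*Rounding.* Rounding the data changes $\nabla h$ by at most $\mathrm{poly}\cdot\epsilon$ everywhere. A run on the rounded data is therefore a run on the unrounded law, with $\sigma_h^2$ replaced by $2\sigma_h^2+\mathrm{poly}\cdot\epsilon^2$. The sub-problems agree up to constants.

For large $p''$ and $C_0$, a safe point is at distance greater than $\ell^{-C_0}$ from every $\epsilon$-stationary point of the rounded problem. It thus suffices to work with the unrounded law and to prove that the iterates are safe.

*Proof of Theorem 1.* Put $\Delta_k=x_{k+1}-x_k$ and $\mathcal E=\sum_{k<M}(\delta_k+\|e_k\|^2)$. Convexity of $h$ and $H_k\succeq0$ give

$$f(x)\le\phi_k(x)+\langle e_k,x-x_k\rangle,\qquad\phi_k(x_k)=f(x_k). \tag{6}$$

Suppose that $\nabla^2g\succeq(\lambda/2)I$ on the segment $[x_k,x_{k+1}]$. Comparison with its midpoint gives

$$\phi_k(x_{k+1})\le\tfrac12\big(\phi_k(x_k)+\phi_k(x_{k+1})\big)-\tfrac\lambda{16}\|\Delta_k\|^2+\delta_k.$$

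By (6) and Young's inequality,

$$f(x_{k+1})\le f(x_k)-\tfrac\lambda{16}\|\Delta_k\|^2+2\delta_k+\tfrac4\lambda\|e_k\|^2. \tag{7}$$

Assume $\mathcal E\le\lambda\gamma^2/16$. We show by induction that all segments stay in $\mathcal T$. If the earlier ones do, then (7) gives $f(x_k)\le f(x_1)+4\mathcal E/\lambda$. By convexity, $\phi_k\le f(x_k)+\delta_k$ on the next segment. If that segment contained a point $x\in\partial\mathcal T$, then $\|x-x_k\|\le1$, and (6) would give

$$f(x)\le f(x_k)+\delta_k+\|e_k\|\le f(x_1)+\gamma.$$

This contradicts Proposition 4.

Since $f\ge0$ and $f(x_1)\le\mathrm{poly}$, summing (7) and applying Cauchy–Schwarz gives

$$\sum_{k<M}\|\Delta_k\|\le\sqrt{M\cdot\mathrm{poly}}. \tag{8}$$

If $M\le B^{2n}/\mathrm{poly}$, Proposition 4 shows that all iterates are safe. By Markov's inequality, the assumption on $\mathcal E$ fails with probability at most $\mathrm{poly}\cdot M(\delta+\sigma_h^2+\epsilon)$. For larger $M$ we have $\ell^{C_0}M\epsilon\ge1$, and the claim is trivial. ∎

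*Proof of Theorem 3.* Rounding changes differences of $f$ on $\mathcal T$ by $o(\gamma)$. For large $C_0$, the path therefore cannot meet $\partial\mathcal T$. Its endpoint is not safe, so its length exceeds $B^{n-1}/(20\sqrt q)\ge\epsilon^{-1/2}\ell^{-C_0}$. Each segment has length at most one. ∎

## D Proof of Theorem 2

We use the rounding reduction of Section C. Write $x_k=x(a_k,y_k)+u_k$ with $u_k\in S^\perp$, and put $\tau=1/(1+\mu)$ and $\omega=\sigma_0^{5/4}$. Note that $\tau\ge1/\mathrm{poly}$. We take $p'$ large enough that $\omega=o(\kappa)$ and that the estimates below hold.

Initially $a_1\sim N(0,\sigma_0^2/16)$, and each $z_j/(\sigma_0\sqrt q)$ is a standard Gaussian vector. With probability at least $1-0.006-o(1)\ge0.99$,

$$|a_1|\ge\frac{\sigma_0}n,\qquad\|x_1\|\le2\sqrt d\,\sigma_0,\qquad n^{-3/4}\le\frac{r_j}{\sigma_0\sqrt q}\le n^{1/4}\ \ \text{for all }j,$$

and $\theta_1$ is at distance at least $3\pi/2000$ from $\frac\pi2\mathbb Z$. Flipping the hidden unit is a symmetry of $g$ and $h$, so we may assume $a_1>0$.

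Assume this event, $\mathcal E\le\sigma_0^4$ and $M\le B^{2n}/\mathrm{poly}$. We show that all iterates are safe. Markov's inequality then completes the proof as before. Steps 1–3 form a joint induction which maintains

$$0\le a_k\le0.58,\qquad\max_jr_j\le\tfrac32,\qquad\|u_k\|\le\sigma_0^{2/3}. \tag{9}$$

**Step 1: One iteration.** Suppose that $x_k=x(a,y)+u$ satisfies (9). By Proposition 3, an exact step from $x(a,y)$ leads to $x(a^+,y^+)$, where

$$\tanh a^++\mu a^+=\tanh a+\mu a+W(a),$$
$$\chi(y_i^+)+\mu y_i^+=\chi(y_i)+\mu y_i-\partial_i\tilde G(y),\qquad\chi(t)=qJ\tanh\frac t{qJ}.$$

The map $a\mapsto a^+$ is increasing, $a^+$ lies between $a$ and $a_*$, and $|a^+-a|\ge\tau|W(a)|$. If $a\le0.001$, then $a^+\le0.005$. Since $\chi'=1-O(n^{-14})$ on bounded sets,

$$y_i^+-y_i=-\tau\big(1+O(n^{-14})\big)\partial_i\tilde G(y). \tag{10}$$

Together with Proposition 1, this gives $|z_j^+|\le\max\{r_j,1\}+o(1)$, so $y^+\in\mathcal Y$. Define

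$$\hat x=x(a^+,y^+)+\big(\nabla^2g(x(a^+,y^+))+\mu I\big)^{-1}\big(\nabla^2h(x(a,y))+\mu I\big)u.$$

The second term lies in $S^\perp$ and has norm $O(\|u\|)$. Taylor's theorem gives $\|\nabla\phi_k(\hat x)\|\le Cd^{3/2}\|u\|^2+\|e_k\|$.

The convex function $\phi_k$ is $\lambda/2$-strongly convex within distance $R$ of $\hat x$. It therefore exceeds $\phi_k(\hat x)+\delta_k$ on the sphere of radius $Cd^{3/2}\sigma_0^{4/3}$ about $\hat x$, for a suitable $C$. By convexity it does so outside that sphere too, and hence $x_{k+1}$ lies inside. For large $p'$, we obtain

$$|a_{k+1}-a^+|\le\tau\omega,\qquad\|y_{k+1}-y^+\|\le\tau\omega,\qquad\|u_{k+1}\|\le\Lambda_k\|u_k\|+\tau\omega.$$

By Proposition 3, we may take

$$\Lambda_k=\begin{cases}1+\tau/5,&a_k\le0.001,\\1+16\tau,&0.001<a_k<0.52,\\1-\tau/16,&a_k\ge0.52.\end{cases}$$

**Step 2: The anchor and the normal component.** On $[0,0.001]$ we have $W(a)\ge2.9a$. Thus $a_{k+1}\ge(1+2\tau)a_k$ in the first range, which is left after $O(\tau^{-1}\log n)$ steps. Since $1+\tau/5\le(1+2\tau)^{1/5}$ for $0\le\tau\le1$, the product of the $\Lambda_k$ over these steps is at most $(n/\sigma_0)^{1/5}$.

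In the second range $W\ge c$. It is crossed in $O(1/\tau)$ steps, which contribute a constant factor. Afterwards $a_k$ stays in $[0.52,0.58]$, because $a\mapsto a^+$ is increasing and moves both endpoints inward by at least $c\tau$. At all times, therefore,

$$\|u_k\|\le C(n/\sigma_0)^{1/5}\big(\|u_1\|+\omega\log n\big)\le\sigma_0^{2/3}.$$

**Step 3: The radii.** The functions $\Phi_1$ and $\Phi_2$ have bounded Hessians and zero gradient at the origin. Using a prime for the next iterate, (10) gives

$$z_j'=(1+\tau m(r_j))z_j+\tau\,O\big(n^{-14}|m(r_j)|r_j+\kappa\max_ir_i+\omega\big). \tag{11}$$

By Proposition 1, $T(r)=r(1+\tau m(r))$ is increasing and $T(r)/r$ is decreasing. Hence $T$ is nonexpansive in $\log r$. Let $\bar r_j$ be the orbits of the initial radii under $T$. They increase toward one, are at least $2\sigma_0$, and have ratios at most $n$.

While every $r_j$ is within a factor two of $\bar r_j$, the error in (11) is $O(\tau r_j/n)$, and $1+\tau m(r_j)\ge c$. Let $k_1=\lceil\tau^{-1}\log^2n\rceil$. By induction, during the first $2k_1$ steps each $\log(r_j/\bar r_j)$ and each $\theta_j$ changes by $O(n^{-1}\log^2n)=o(1)$.

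The $\bar r_j$ reach $1/2$ in $O(\tau^{-1}\log n)$ steps and then approach one geometrically. So $r_j=1+o(1)$ at time $k_1$. From then on, (11) gives

$$|r_j'-1|\le(1-c\tau)|r_j-1|+O(\tau\kappa).$$

Thus $r_j=1+O(\kappa)$ from time $2k_1$ onward, and $\sigma_0\le r_j\le3/2$ at all times. This closes the induction for (9).

**Step 4: The phases cannot slip.** From time $2k_1$ onward, the gradient of $G$ in each $z_j$ is $O(\kappa)$. With the convention $\psi_0=\psi_n=0$, (10) and Proposition 1 give

$$\theta_j'-\theta_j=\tau\kappa\beta\,(B\sin\psi_j-\sin\psi_{j-1})+o(\tau\kappa),$$

uniformly in $j$ and in time. Hence, for $1\le j<n$,

$$\psi_j'-\psi_j=\tau\kappa\beta\big(B\sin\psi_{j-1}+B\sin\psi_{j+1}-(B^2+1)\sin\psi_j\big)+o(\tau\kappa).$$

Since $(B^2+1)/2>2B$, the angle $\psi_j$ decreases when $\sin\psi_j\ge1/2$ and increases when $\sin\psi_j\le-1/2$. Its steps are $o(1)$. It can therefore neither cross $\pi/2$ upward nor cross $-\pi/2$ downward, modulo $2\pi$. So its lift stays within $2\pi$ of its value at time $2k_1$.

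The set (9) is convex and $\nabla^2g\succeq(\lambda/2)I$ on it, so (7) and (8) apply. By (5), the total change in $\theta_1$ is at most

$$o(1)+\frac{2\pi}{2000}+B^{1-n}\sqrt{M\cdot\mathrm{poly}}.$$

For $M\le B^{2n}/\mathrm{poly}$, the phase $\theta_1$ thus stays at distance at least $\pi/4000$ from $\frac\pi2\mathbb Z$. In particular $|\operatorname{Im}z_1^2|\ge c\sigma_0^2$.

**Step 5: Safety.** Iterates with $a_k\ge0.52$ are safe by (4). For the others, Proposition 3 and Taylor's theorem show that the $S$-component of $\nabla f(x_k)$ is $\nabla f(x(a_k,y_k))+O(d^{3/2}\|u_k\|^2)$. Its norm is at least $4W(a_k)-\omega\ge c\sigma_0/n$. Since $\nabla f$ is $d$-Lipschitz, these iterates are safe too. ∎

Corollary 2 is the case $\mu=\delta=\sigma_h=0$, because $1/\epsilon\ge B^{2n}$, $D=4n^{10}+16$, and each multiplicity has $O(n)$ bits.

## E Proof of Theorem 4

Take a complete $n$-ary tree of depth $H$, with its root in the top hidden layer and its leaves visible. Give its edges weight $\operatorname{artanh}(1/2)$ and its units zero bias. Let $\sigma$ denote its spins. The root is uniform, and the products along edges are independent with mean $1/2$.

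Add the visible units of our RBM to the visible layer and its hidden unit to the first hidden layer. Let the data law be the product of the RBM data law and the law of the leaves. Let $S$ now be the affine space on which the RBM parameters are $x(a,y)$, the tree parameters are as above, and all other weights vanish. Then (2) holds. We verify (3) with $\lambda\ge1/\mathrm{poly}$.

*The gradient.* On $S$, the two parts are independent both under the model and under the data completed by the posterior. Under both laws all spins have mean zero, and $\sigma$ has the same distribution. So the derivatives of $f$ in all new parameters vanish, and $\nabla f$ is tangent to $S$.

*The Hessians.* The statistic associated with a direction $u$ has the form

$$X=\langle u(\sigma),(sv,v,s)\rangle+Y(\sigma).$$

The weight part of $u(\sigma)$ is constant and its bias parts are affine in $\sigma$. The polynomial $Y$ is multilinear, of degree at most two, with no constant term. Let $g_0,h_0$ be the functions of the RBM. Since $v$ and $s$ have model mean zero, the law of total variance gives

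$$\nabla^2g[u,u]=\mathbb E\,\nabla^2g_0[u(\sigma),u(\sigma)]+\operatorname{Var}Y,$$
$$\nabla^2h[u,u]=\mathbb E\,\nabla^2h_0[u(\sigma),u(\sigma)]+\mathbb E\operatorname{Var}\big(\mathbb E[X\mid v,\sigma]\,\big|\,v,\text{leaves}\big).$$

By Hoeffding's inequality, recursive majority recovers $\sigma$ from the leaves except with probability $\mathrm{poly}\cdot e^{-n/8}$. Since $|X|\le\sqrt d\|u\|$, the last term is at most $e^{-cn}\|u\|^2$.

If $u\perp S$, then every $u(\sigma)$ is normal to the subspace of the RBM. By (3) for the RBM, it remains to show that

$$\mathbb E\|u(\sigma)\|^2+\operatorname{Var}Y\ge\|u\|^2/\mathrm{poly}. \tag{12}$$

The coordinates of $u$ are exactly the coefficients of $Y$ and of the entries of $u(\sigma)$. Rewrite these polynomials in the root spin and the edge products. Distinct monomials become distinct multilinear monomials of degree at most $2H+1$.

Standardizing the independent variables gives an orthonormal basis of at most $\mathrm{poly}$ monomials of this degree. Each expands into $O(1)$ unstandardized monomials with bounded coefficients. Hence the sum of squared coefficients of each polynomial is at most $\mathrm{poly}$ times its second moment. For the nonconstant coefficients, the same holds with the variance. This proves (12).

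*Conclusion.* On $S$, the gradient and Hessian of $h$ depend on the law of the leaves through at most $\mathrm{poly}$ expectations. These are the expectations of the posterior moments of $\sigma$ of order at most four, and of products of two posterior moments of order at most two. By Carathéodory's theorem, we may preserve them with a law on at most $\mathrm{poly}$ leaf configurations. This changes only the constant in (2). We then round the product law as before.

Neither $d$ nor the bound on $\lambda$ depends on $\kappa$, so $p$ can be chosen as in Section B. Sections B and C now apply without change. ∎
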